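# Differential Privacy with Biased Bits Generated in an Unknown Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dodis et al. (CRYPTO'12) achieved differential privacy with Santha-Vazirani (SV) sources and asked whether less structured sources suffice. Yao and Li studied this question for Bias-Control Limited (BCL) sources. Both works rely on knowing the order in which the bits were generated. We study what happens without this knowledge.

If the order is unknown but fixed in advance, privacy survives. A single deterministic function turns every such BCL source into a shorter SV source in the natural order, and an exponential loss of length is unavoidable for positive bias. For every fixed bias $\delta<1$ and fixed number of interventions, we obtain purely private mechanisms for counting queries on $N$ records, with expected error independent of $N$. They run in polynomial time given a public table, whose existence we prove by the probabilistic method.

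If the order is chosen adaptively, no such conversion produces arbitrarily many bits, for any $\delta>0$. Moreover, every purely private counting mechanism errs by $N/2$ with probability at least $N^{-c(\delta)}$, where $c(\delta)\to0$ as $\delta\to1$. In this model, expected error independent of $N$ is impossible for bias close to 1, although it remains possible for small bias.

## 1 Introduction

The random bits available in practice are often biased and correlated. In the model of Santha and Vazirani [SV86], each bit has bias at most $\delta$ given the earlier ones. Such a source does not allow deterministic extraction of a nearly fair bit, and it does not support encryption or other traditional privacy tasks [DOPS04].

Differential privacy [DMNS06] behaves differently. Dodis, López-Alt, Mironov and Vadhan [DLMV12] answered counting queries privately with any SV source, with an error that does not grow with the database. They raised the following problem.

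OPEN QUESTION. *Can differential privacy be based on sources that have less structure than SV sources?*

Dodis and Yao [DY15] proved strong limitations for weak sources, block sources and the BCL sources of [Dod01]. In a BCL source, up to $b$ bits may be completely determined by their predecessors. Yao and Li [YL] proposed mechanisms for these sources.

The mechanisms of [DLMV12, YL] share an assumption: the bits are generated in the order in which the mechanism reads them. Privacy compares the probabilities of two rare sets of coins. Both analyses arrange that these sets have a long common prefix, whose probability cancels.

The cancellation fails as soon as one bit is out of place. Suppose that $r_{t+1}$ is generated first, and $r_1,\ldots,r_t$ are then biased towards its value. The adjacent strings $1^t1$ and $1^t0$ now have probability ratio $(\frac{1+\delta}{1-\delta})^t$. Yet the causal order may well be unknown for bits read from a memory array, or pooled from concurrent processes.

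**Our Results and Techniques.**

We consider two ways of dropping the assumption. An *unordered* source generates its bits in a fixed order that the mechanism does not know. This includes every Bayesian network on bits whose conditional probabilities lie in $[\frac{1-\delta}2,\frac{1+\delta}2]$, whatever its graph. An *adaptively ordered* source chooses the next position after seeing the values generated so far.

For unordered sources, we observe that a parity is settled when its last bit is generated. A sparse random parity is therefore settled earlier than a dense one, in any fixed order. We have no seed with which to choose these parities, so we let the source choose them through two elections. With high probability, both are decided before the relevant bits are generated.

For adaptively ordered sources, we show that any rare event can be kept undecided until it consists of a few points in a large subcube. The source can then favor one of these points and suppress the others.

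Our contributions are as follows. Throughout, $\delta<1$ and $b$ are constants.

- *We convert $2^{O(k^2)}$ bits of an unordered BCL source into $k$ bits of an SV source, with no statistical error. For $b=0$, the bias increases by an arbitrarily small constant (Theorem 1). For $\delta>0$, any such conversion needs $2^{\Omega(\sqrt k)}$ bits (Theorem 2).*
- *For sensitivity-one queries with values in $\{0,\ldots,N\}$, we give a $\xi$-differentially private mechanism for unordered BCL sources with expected error $\mathrm{poly}(1/\xi)$. It uses $\mathrm{poly}(N/\xi)$ coins and time, given a non-explicit public table (Theorem 3).*
- *For adaptively ordered SV sources with $\delta>0$, $\xi\le1$ and large $N$, every $\xi$-differentially private counting mechanism errs by $N/2$ with probability at least $N^{-c(\delta)}$ for some database and some distribution in the source. Here $c(\delta)\to0$ as $\delta\to1$ (Theorem 4). For small $\delta$, expected error independent of $N$ is still achievable (Theorem 5).*

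## 2 Preliminaries

We write $\log$ for the binary logarithm and $\mu$ for the uniform measure on $\{0,1\}^n$. For $0\le\delta<1$, let
$$p=\frac{1+\delta}2,\qquad q=\frac{1-\delta}2 .$$
A *pattern* $P$ is an event that prescribes the values of some coordinates, and $|P|$ is their number. Auxiliary constants are local to each construction.

**Definition 1.** ([SV86, Dod01]) *A distribution of $r_1,\ldots,r_n$ is $(\delta,b)$-BCL if, along every outcome, at most $b$ bits are determined by their predecessors and every other bit satisfies $\Pr[r_i=1\mid r_1,\ldots,r_{i-1}]\in[q,p]$. It is $\delta$-SV if this holds with $b=0$.*

**Definition 2.** *The unordered source $\mathcal{UBCL}(\delta,b,n)$ consists of all distributions on $\{0,1\}^n$ that become $(\delta,b)$-BCL after some permutation of the coordinates.*

*The adaptively ordered source $\mathcal{ASV}(\delta,n)$ consists of all distributions generated as follows. At each step, a strategy looks at the values set so far, chooses an unset coordinate and a probability in $[q,p]$, and sets that coordinate to 1 with that probability.*

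**Definition 3.** ([DLMV12]) *Let $\mathcal R$ be a source, that is, a set of distributions. A mechanism $M$ is $(\mathcal R,\xi)$-differentially private for a query $f$ if, for all neighboring databases $D_1,D_2$, all outputs $z$ and all $R\in\mathcal R$,*
$$\Pr_{\mathbf r\leftarrow R}[M(D_1,f;\mathbf r)=z]\le(1+\xi)\Pr_{\mathbf r\leftarrow R}[M(D_2,f;\mathbf r)=z].$$
*It has $(\mathcal R,\rho)$-utility if $\mathbb E_{\mathbf r\leftarrow R}|M(D,f;\mathbf r)-f(D)|\le\rho$ for all $D$ and all $R\in\mathcal R$.*

We consider queries with values in $\{0,\ldots,N\}$ that change by at most 1 between neighbors, such as the Hamming weight of an $N$-bit database. Mechanisms may depend on $N$, and they use finitely many coins.

Call bits $Z_1,\ldots,Z_m$ a *$(\delta,b)$-sequence* if they are adapted to a filtration $(\mathcal G_i)$ and, almost surely, $\Pr[Z_i=1\mid\mathcal G_{i-1}]\in[q,p]$ for all but at most $b$ indices. Call the indices where this holds *free*. Taking subsequences and complementing fixed terms preserve the property.

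**Lemma 1.** *Every $(\delta,b)$-sequence satisfies the following.*

1. *Any $w$ specified terms are all 1 with probability at most $p^{w-b}$.*
2. *Let $G_\varepsilon(w)=(b+1)\lceil q^{-w}\ln\frac{b+1}\varepsilon\rceil$. Among $G_\varepsilon(w)$ disjoint groups of $w$ terms, some group is all 1 with probability at least $1-\varepsilon$.*
3. *Let $a_*=q^{2b+1}$. The majorities of $m$ disjoint groups of $2b+1$ terms take any prescribed values with probability in $[a_*^m,(1-a_*)^m]$.*

*Proof.* For (1), multiply $Z_i/p$ over the free specified terms and $Z_i$ over the other specified terms. The partial products form a supermartingale, which ends at $p^{-(w-b)}$ or more if all these terms are 1.

Next, let $\theta_i=\Pr[Z_i=1\mid\mathcal G_{i-1}]$. With fresh randomness, draw $U_i$ uniformly from $[0,\theta_i]$ if $Z_i=1$, and from $(\theta_i,1]$ otherwise. The $U_i$ are independent and uniform. At a free index, $U_i\le q$ forces $Z_i=1$, and $U_i>p$ forces $Z_i=0$.

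For (2), divide the groups into $b+1$ equal families. With probability at least $1-\varepsilon$, each family has a group in which all $U_i\le q$. One of these $b+1$ groups has only free indices.

For (3), we may assume that all prescribed values are 1. A group has majority 1 if all its $U_i\le q$, and majority 0 if all its $U_i>p$. Each of these events has probability $a_*$, independently across groups. □

## 3 Sorting an Unordered Source

In this section we recover an order from an unordered source. We allow the output to be ordered in blocks, because our mechanism will need only constantly many blocks.

**Definition 4.** *Let $0<a\le\frac12$. A distribution of $Y_1,\ldots,Y_k\in\{0,1\}^\ell$ is $a$-layered if, for every $i$, every value of $Y_1,\ldots,Y_{i-1}$ and every pattern $P$ on the layer $Y_i$,*
$$a^{|P|}\le\Pr[P\mid Y_1,\ldots,Y_{i-1}]\le(1-a)^{|P|}.$$

For $\ell=1$, this is exactly a $(1-2a)$-SV distribution.

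**Theorem 1.** *Fix $0\le\delta<1$, $b\ge0$ and $0<a<q^{2b+1}$. For all $k,\ell\ge1$, there are $n\le2^{O(k^2\ell)}$ and a function $\mathsf{Sort}:\{0,1\}^n\to(\{0,1\}^\ell)^k$ such that $\mathsf{Sort}(R)$ is $a$-layered for every $R\in\mathcal{UBCL}(\delta,b,n)$. The function is computable in time $\mathrm{poly}(n)$ from a fixed table of size $\mathrm{poly}(n)$.*

*Proof.* **Parameters.** Let $\varepsilon=\varepsilon_0a_*^{k\ell}$, for a small constant $\varepsilon_0<1/4$ chosen at the end. Let $s=4C_1k+2$, where the integer $C_1=C_1(\delta,b)$ is specified below. Define in turn:

- $w'$, the least integer with $sp^{w'-b}\le\varepsilon$, and $W=G_\varepsilon(w')$;
- $\Lambda=W(w'+k(2b+1)\ell)$ and $Q=(\Lambda+s+1+\lceil1/\varepsilon\rceil)^2$;
- $t_j=Q^{2(k+1-j)}$ for $0\le j\le k+1$;
- $w$, the least integer with $3t_0p^{w-b}\le\varepsilon$, and $B=G_\varepsilon(w)$, $n=Bw$.

Since $Q\ge1/\varepsilon$, we have $p^{-w}=O(Q^{2k+3})$. Thus $B\le Q^{C_1k}$ for a constant $C_1$ that does not depend on $s$, and we use this constant above. Also $B>3t_0$, $W>s$, $n\le B^2$ and $\log Q=O(k\ell)$. In particular $n\le2^{O(k^2\ell)}$.

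**Construction.** Split the coordinates into $B$ *tribes* of size $w$. Introduce $W$ *candidates*. Each candidate owns $w'$ labels of level 0, and $(2b+1)\ell$ labels of each level $1,\ldots,k$. There are $\Lambda$ labels in total.

A *labelling* gives each coordinate at most one label. The *parity* of a label is the XOR of the bits carrying it. The table contains one labelling of all $n$ coordinates for each tribe.

*Step 1.* Find the first tribe whose bits are all 1, and use its labelling.

*Step 2.* Find the first candidate whose level-0 parities are all 1.

*Step 3.* For $j=1,\ldots,k$, split that candidate's level-$j$ parities into $\ell$ fixed groups of size $2b+1$. Their majorities form $Y_j$.

If a search fails, output all zeros.

**Choice of the table.** Given an order of generation, define the *rank* of a coordinate by counting from the end, so that the last one has rank 1. A coordinate is *late* if it has a label of some level $j$ and rank at most $t_{j+1}$. A labelling is *good* for the order if

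- (G1) for each $j$, every level-$j$ label occurs at some rank at most $t_j$;
- (G2) fewer than $s$ coordinates are late.

Label the coordinates independently, giving each particular level-$j$ label probability $Q/t_j=1/(Qt_{j+1})$. These probabilities sum to at most $\Lambda/Q\le1$.

Condition (G1) fails with probability at most $\Lambda e^{-Q}\le Q^{-s/2}$. The expected number of late coordinates is $\Lambda/Q\le Q^{-1/2}$. By independence, (G2) fails with probability at most $Q^{-s/2}$. So a labelling is bad with probability at most $2Q^{-s/2}\le B^{-2}$.

Choose the $B$ labellings independently. For a fixed order, more than $2t_0$ of them are bad with probability at most $B^{2t_0+1}B^{-2(2t_0+1)}=B^{-2t_0-1}$. Goodness depends on the order only through its last $t_0$ coordinates, for which there are at most $n^{t_0}\le B^{2t_0}$ choices. Hence, with probability at least $1-1/B$, *every order has at most $2t_0$ bad labellings*. Fix such a table.

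**The first election.** Fix $R$ and its order. Call a tribe *safe* if its labelling is good and it contains no coordinate of rank at most $t_0$. At most $3t_0$ tribes are unsafe.

Let $g^*$ be the first safe tribe that is all 1, or the first safe tribe if there is no such tribe. By Lemma 1(1,2), Step 1 selects $g^*$ except with probability $2\varepsilon$. Moreover, $g^*$ is determined by the bits of rank greater than $t_0$.

**The second election.** Condition on those bits, and use the labelling of $g^*$. By (G1), the last occurrence of every label is still to be generated. Different labels have different last occurrences, and each parity is its last bit XORed with earlier bits. Thus the parities, listed by last occurrence, form a $(\delta,b)$-sequence.

Call a candidate *punctual* if none of its labels occurs at a late coordinate. By (G2), fewer than $s$ candidates are not punctual. Let $c^*$ be the first punctual candidate whose level-0 parities are all 1, or the first punctual candidate if there is no such candidate. By Lemma 1(1,2), Step 2 with this labelling selects $c^*$ except with probability $2\varepsilon$.

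**The output.** Let $Y^*$ be the result of Step 3 for $g^*$ and $c^*$. Then $\Pr[Y\ne Y^*]\le4\varepsilon$.

Each level-$j$ label of a punctual candidate occurs last at a rank in $(t_{j+1},t_j]$. Hence, for $j\ge1$, the bits of rank greater than $t_j$ determine $g^*,c^*$ and $Y_1^*,\ldots,Y_{j-1}^*$. Given these bits, the level-$j$ parities of $c^*$ form a $(\delta,b)$-sequence. By Lemma 1(3), $Y^*$ is $a_*$-layered.

Every value of $Y^*$ has probability at least $a_*^{k\ell}$. Passing from $Y^*$ to $Y$ therefore multiplies the probability of any nonempty event by a factor in $[1-4\varepsilon_0,1+4\varepsilon_0]$. Choose $\varepsilon_0$ so that
$$\frac{1+4\varepsilon_0}{1-4\varepsilon_0}\le\min\Big\{\frac{a_*}a,\frac{1-a}{1-a_*}\Big\}.$$
Then $Y$ is $a$-layered. □

*Remark 1.* The table is not a seed. It is fixed once and published, and both the order and the distribution may depend on it. It can be found by exhaustive search, but we give no efficient deterministic construction.

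An exponential loss of length is necessary. The proof is in Appendix A.

**Theorem 2.** *Fix $\delta,\delta'\in(0,1)$ and let $n\ge2$. If $F:\{0,1\}^n\to\{0,1\}^k$ maps every distribution in $\mathcal{UBCL}(\delta,0,n)$ to a $\delta'$-SV distribution, then $k=O(\log^2n)$.*

## 4 Accurate and Private Mechanisms with Unordered Sources

To use only polynomially many coins, we build a mechanism that needs $O(1)$ layers of logarithmic width.

### 4.1 Construction

Fix $0<a<\frac12$ and an integer $d\ge1$, the order of the error moment to be bounded. Put $\bar a=1-a$, and choose an integer $A$ with $\bar a^A\le a$. Choose an integer $\kappa\ge2A$ so large that
$$u=A(d\kappa+1)\quad\text{and}\quad K=2^\kappa-1\quad\text{satisfy}\quad K\ge A(2u+3\kappa+4).$$
Given $0<\xi\le1$, let $h$ be least with $5\bar a^h\le\xi a^{u+2\kappa+3}$. Set $L=2^h$ and $\Delta_j=2^{\kappa j}L$, and let $J$ be least with $\Delta_J>N+L$. The *grid* consists of the multiples of $L$ in $[0,N+L]$.

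The coins are $K+2$ layers of width $\ell=O(\log(N/\xi))$. On true answer $y=f(D)$, the mechanism $M_0$ proceeds as follows.

**Step 1.** If the first layer begins with $1^{uj}0$ for some $j\in\{1,\ldots,J\}$, call $j$ the *scale* and read the next $\kappa(j+1)+1$ bits as an integer $e$. Otherwise go to Step 4.

**Step 2.** Let $m\in\{0,\ldots,K\}$ be largest such that each of the layers $2,\ldots,m+1$ begins with $1^j$. Read the first $\kappa j+h$ bits of the last layer as $\sigma\in\{0,\ldots,\Delta_j-1\}$. The *radius* is $m\Delta_j+\sigma$.

**Step 3.** A grid point $z$ is *accepted* if $z/L\equiv e\pmod{2^{\kappa(j+1)+1}}$ and $|z-y|$ is at most the radius. If a point is accepted, output it and stop.

**Step 4.** Read the first $h$ bits of the last layer as $\sigma_0$, and output $L\lfloor(y+\sigma_0)/L\rfloor$.

The radius is less than $\Delta_{j+1}$, and congruent grid points are at least $2\Delta_{j+1}$ apart. So at most one point is accepted.

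### 4.2 Concrete Results for Differential Privacy and Utility

Fix a grid point $z$. Let $P_j(m)$ be the pattern saying that the scale is $j$, that $e$ is the residue of $z/L$, and that layers $2,\ldots,m+1$ begin with $1^j$. Its size is $uj+\kappa(j+1)+2+mj$.

We use only two properties of the coins:
$$a^{|P|}\le\Pr[P]\le\bar a^{|P|}\quad\text{for every pattern }P,\tag{1}$$
$$\Pr[P_j(m)\text{ and }\sigma=s]\le\bar a^h\Pr[P_j(m+1)]\quad\text{for all }z,j,s\text{ and }m<K.\tag{2}$$
Both hold for $a$-layered coins. Property (1) follows from the chain rule. The left side of (2) is at most $\bar a^{\kappa j+h}\Pr[P_j(m)]\le\bar a^ha^j\Pr[P_j(m)]$, and $a^j\Pr[P_j(m)]\le\Pr[P_j(m+1)]$.

**Proposition 1.** *Under any distribution satisfying (1) and (2), $M_0$ is $\xi$-differentially private and $\mathbb E|M_0(y)-y|^d\le(1+2^{d\kappa})L^d$.*

*Proof.* Let $|y-y'|=1$, and let $E_z$ be the event that $z$ is accepted on $y$ but not on $y'$. We first show that
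$$\Pr[E_z]\le2\bar a^h\Pr[M_0(y')=z].\tag{3}$$

On $E_z$, the radius equals $t=|z-y|$. For each scale $j$ with $t<\Delta_{j+1}$, write $t=m_j\Delta_j+s_j$ with $0\le s_j<\Delta_j$. The part $E_{z,j}$ of $E_z$ at scale $j$ lies in the event "$P_j(m_j)$ and $\sigma=s_j$". There are two cases.

*Case 1: $m_j<K$.* Put $C_j=P_j(m_j+1)$. By (2), $\Pr[E_{z,j}]\le\bar a^h\Pr[C_j]$.

*Case 2: $m_j=K$.* Then $\Delta_j\le t\le N+L$, so $j<J$. Put $C_j=P_{j+1}(1)$, a pattern of size at most $(2u+3\kappa+4)j$. By (1) and the choice of $K$,
$$\Pr[E_{z,j}]\le\bar a^{Kj+h}\le\bar a^h\Pr[C_j].$$

In both cases the radius on $C_j$ is at least $t+1$, so $M_0(y')=z$ there. An outcome belongs to at most two of the events $C_j$. Summing over $j$ proves (3).

If $|z-y|\ge L$, Step 4 cannot output $z$ on $y$. Then (3) gives the privacy inequality for $z$.

If $|z-y|<L$, then $z$ is accepted on $y'$ throughout $P_1(1)$. Hence $\Pr[M_0(y')=z]\ge a^{u+2\kappa+3}$. Sum (3) over all grid points, and do the same with $y,y'$ exchanged. This shows that some point is accepted on exactly one input with probability at most $4\bar a^h$. The two values in Step 4 differ for exactly one $\sigma_0$. So, with the same coins,
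$$\Pr[M_0(y)\ne M_0(y')]\le5\bar a^h\le\xi\Pr[M_0(y')=z].$$
This completes the proof of privacy.

Step 4 errs by less than $L$. Scale $j$ has probability at most $\bar a^{uj}\le2^{-(d\kappa+1)j}$ and gives error less than $\Delta_{j+1}$. Therefore
$$\mathbb E|M_0(y)-y|^d\le L^d+\sum_{j\ge1}2^{-(d\kappa+1)j}\,2^{d\kappa(j+1)}L^d=(1+2^{d\kappa})L^d.\qquad\square$$

Run $M_0$ on the output of $\mathsf{Sort}$, with $k=K+2=O(1)$ layers. Since $L=O(\xi^{-1/\log(1/\bar a)})$, Theorem 1 and Proposition 1 give our main positive result.

**Theorem 3.** *Fix $0\le\delta<1$, $b\ge0$, an integer $d\ge1$ and $0<a<q^{2b+1}$. For all $N\ge2$ and $0<\xi\le1$, there is a mechanism $M$ for sensitivity-one queries with values in $\{0,\ldots,N\}$ such that:*

1. *$M$ uses $n=\mathrm{poly}(N/\xi)$ coins, and $\mathrm{poly}(N/\xi)$ time given $f(D)$ and a fixed table;*
2. *$M$ is $(\mathcal{UBCL}(\delta,b,n),\xi)$-differentially private;*
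3. *under every distribution in this source,*
$$\big(\mathbb E|M(D,f;\mathbf r)-f(D)|^d\big)^{1/d}=O\big(\xi^{-1/\log\frac1{1-a}}\big).$$

*The implied constants and degrees depend only on $\delta,b,d,a$. In particular, the utility is independent of $N$.*

## 5 Adaptively Ordered Sources

In this section we show that the order must be fixed in advance, even when $b=0$. The main step says that the probability of an event cannot decay both quickly and smoothly under all adaptive strategies.

**Proposition 2.** *There is a function $c:(0,1)\to(0,\infty)$, with $c(\delta)\to0$ as $\delta\to1$, having the following property. Fix $\delta\in(0,1)$ and $\Gamma\ge1$, let $N$ be large enough in terms of them, and let $n$ be arbitrary. Suppose that $T_0,\ldots,T_N\subseteq\{0,1\}^n$ satisfy $\mu(T_N)\ge\frac12$ and*
$$R(T_i)\le\Gamma R(T_{i-1})\quad\text{for all }1\le i\le N\text{ and }R\in\mathcal{ASV}(\delta,n).$$
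*Then $R(T_0)\ge N^{-c(\delta)}$ for some $R\in\mathcal{ASV}(\delta,n)$.*

### 5.1 Single Steps of the Adversary

Fix $T\subseteq\{0,1\}^n$. A *node* is a subcube. We write $m$ for its number of unset coordinates and $v$ for the density of $T$ in it. When $v>0$ and $m\ge1$, its *tightness* is
$$\varphi=\frac{\log(1/v)}m\in[0,1].$$
Thus the node contains $2^{(1-\varphi)m}$ points of $T$.

Setting a coordinate produces children of densities $v(1\pm\iota)$, for some $\iota\in[0,1]$. Let $H$ be binary entropy, and put $D(\iota)=1-H(\frac{1+\iota}2)$. Apply subadditivity of entropy to a uniform point of $T$ in the node. It shows that some coordinate has $D(\iota)\le\varphi$, and we call such a coordinate *balanced*. The standard bounds $1-\iota^2\le H(\frac{1+\iota}2)\le\sqrt{1-\iota^2}$ give, for a balanced coordinate,
$$D(\iota)\le\iota^2\le2\varphi,\qquad1-\iota\ge(1-\varphi)^2/2.\tag{4}$$

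We use the constants
$$\eta=\frac\delta8,\quad p_0=\frac12+\frac\delta4,\quad\theta=\log\frac1{p_0},\quad\lambda=\log\frac1{1-\delta},\quad\gamma=\frac{(1-\theta)\eta^2}4.$$
Here $0<\theta<1$. Since $p_0^{-\eta}\le1+\eta\le p/p_0$ and $\lambda\ge\delta$, we have
$$p\ge p_0^{1-\eta},\qquad(1+\lambda)(1-2\eta)\ge1+\lambda/2.\tag{5}$$

**Lemma 2 (Avoiding).** *From a node of density $v$, some strategy ends in $T$ with probability at most $v^{1+\lambda}$.*

*Proof.* Always give the denser child probability $q=2^{-1-\lambda}$. The function $q(1+\iota)^{1+\lambda}+p(1-\iota)^{1+\lambda}$ is convex and equals 1 at $\iota=0,1$. Thus $v^{1+\lambda}$ is a supermartingale. □

The next two lemmas are proved in Appendix B.

**Lemma 3 (Holding).** *There is an absolute constant $c_0\in(0,\frac18)$ such that the following holds with $\varphi_0=c_0\delta^2$. Fix $v_0>0$ and let $Y=\ln(v/v_0)$. At a node with $\varphi\le\varphi_0$, set a balanced coordinate. Give probability $p$ to the sparser child if $Y\ge0$, and to the denser child otherwise. Then the expected increase of $\sinh^4Y$ is $O(\varphi^2/\delta^2)$.*

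**Lemma 4 (Tightening).** *At a node with $m\ge2$ and $\varphi\le1-\eta$, a balanced coordinate can be set with probabilities in $[q,p]$ that preserve the expectation of $v^\theta$. Define tilted probabilities by multiplying each child's probability by $(v_{\rm child}/v)^\theta$. Under the tilted probabilities, the expected increase of $\varphi$ is at least $\gamma\varphi/m$.*

### 5.2 Proof of Proposition 2

Put
$$\zeta=\tfrac12e^{-8/(\gamma\varphi_0^2)},\qquad\nu=\frac{\varphi_0\zeta}{20},\qquad c(\delta)=\frac2{\nu\lambda}.$$
As $\delta\to1$, the constant $\nu$ has a positive limit and $\lambda\to\infty$. Hence $c(\delta)\to0$.

Let $L=\lceil\log(2\Gamma N)/(\nu\lambda)\rceil$ and $v_0=2^{-L}$. For large $N$, we have $N^{-c(\delta)}\le v_0$. So it suffices to derive a contradiction from the assumption that $R(T_0)\le v_0$ for every $R$.

The hypotheses imply that $T_0$ is nonempty. As $\mu(T_0)\le v_0$, this gives $n\ge L$. List the points of $\bigcup_iT_i$ in increasing order of the first index $i$ at which they appear. Let $T$ consist of the first $2^{n-L}$ points, and let $S_i$ be the points of $T$ with first index $i$. Then $\mu(T)=v_0$, and
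$$S_i\subseteq T_i,\qquad T_{i-1}\subseteq T\setminus S_i\ \text{ whenever }i\ge1\text{ and }S_i\ne\emptyset.\tag{6}$$
The attack has three stages. The first two depend only on $T$.

**Stage 1: hold the density near $v_0$.** Starting at the root, apply Lemma 3 as long as $\varphi\le\varphi_0$ and $L/2<\log(1/v)<3L/2$. At each such step, $m\ge L/2$ and $\varphi\le2L/m$. At the stopping node, therefore,
$$\mathbb E\sinh^4Y=O\Big(\delta^{-2}\sum_{m\ge L/2}\frac{L^2}{m^2}\Big)=O(L/\delta^2).$$
This bound does not depend on $n$. Since $e^{|Y|}\le1+2|\sinh Y|$, we get $\mathbb Ee^{|Y|}\le L/2$ for large $L$.

Call the stopping node *promising* if $v_0/L\le v\le Lv_0$. By Markov's inequality, this has probability at least $\frac12$. A promising node has $\log(1/v)\in(L/2,3L/2)$, so it has $\varphi>\varphi_0$ and at least $L/2$ unset coordinates. The other stopping nodes skip Stage 2.

**Stage 2: increase the tightness.** Start at a promising node with $m_0$ unset coordinates. Apply Lemma 4 as long as
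$$\varphi_0/2<\varphi<1-\eta\quad\text{and}\quad m>\zeta m_0.$$
For large $L$ we have $\zeta m_0\ge1$, and (4) shows that $v$ stays positive. Call the stopping node *tight* if $\varphi\ge1-\eta$.

Consider this stage under the tilted probabilities. The process $\varphi$ lies in $[0,1]$, and each step raises its expectation by at least $\gamma\varphi_0/(2m)$. On a path that reaches $m\le\zeta m_0$, these lower bounds sum to at least
$$\frac{\gamma\varphi_0}2\ln\frac1{2\zeta}=\frac4{\varphi_0}.$$
So such paths have tilted probability at most $\varphi_0/4$. Optional stopping also gives
$$\varphi_0\le\mathbb E_{\rm tilt}[\varphi_{\rm end}]\le\Pr_{\rm tilt}[\text{tight}]+\frac{\varphi_0}4+\frac{\varphi_0}2.$$
Thus $\Pr_{\rm tilt}[\text{tight}]\ge\varphi_0/4$.

We now return to the actual probabilities. The tilt of a path is $(v_{\rm end}/v_{\rm start})^\theta$, and $v^\theta$ is a martingale during Stage 2. For the node reached after the two stages, we obtain
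$$\mathbb E[v^\theta]\le Lv_0^\theta,\qquad\mathbb E[v^\theta\mathbf 1_{\rm tight}]\ge\frac{\varphi_0}{8L}v_0^\theta.\tag{7}$$
A step at most doubles $v$. By the stopping rules, every node reached after the two stages satisfies
$$\log(1/v)\ge\varphi_0\zeta L/4-1\ge4\nu L.\tag{8}$$

**Stage 3: favor one point.** A tight node contains at most $2^{\eta m}$ points of $T$. Repeatedly take a coordinate on which the remaining points disagree, and keep a minority value. After at most $\eta m$ coordinates, one point remains. Call it the *target* of the node.

To *chase* the target, set these coordinates first and then all the others, each agreeing with the target with probability $p$. At the first disagreement, switch to Lemma 2. By (5), the target is reached with probability
$$p^m\ge2^{-\theta(1-\eta)m}\ge v^\theta.$$

A disagreement on an isolating coordinate leaves density at most $2^{-(1-2\eta)m}\le v^{1-2\eta}$. A later disagreement leaves no point of $T$. By (5) and (8), the other points of $T$ have total probability at most
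$$v^{(1+\lambda)(1-2\eta)}\le v^{1+\lambda/2}\le2^{-2\nu\lambda L}v^\theta.\tag{9}$$
If we apply Lemma 2 immediately, at any node reached after the two stages, the same bound holds for all of $T$.

**Conclusion.** For $0\le i\le N$, let $R_i\in\mathcal{ASV}(\delta,n)$ be the following strategy. Run Stages 1 and 2. If the node is tight and its target lies in $S_i$, chase the target. Otherwise apply Lemma 2.

Let $W_i$ be the contribution of nodes with target in $S_i$ to $\mathbb E[v^\theta\mathbf 1_{\rm tight}]$. By (7) and (9),
$$R_i(S_i)\ge W_i,\qquad R_i(T\setminus S_i)\le2^{-2\nu\lambda L}Lv_0^\theta.$$
Since $\theta<1$, for large $L$ we have $W_0\le R_0(T_0)\le v_0\le\varphi_0v_0^\theta/(16L)$. By (7), some $i\ge1$ has $W_i\ge\varphi_0v_0^\theta/(16LN)>0$. For this $i$ and large $L$, (6) gives
$$\frac{R_i(T_{i-1})}{R_i(T_i)}\le\frac{16L^2N}{\varphi_0}\,2^{-2\nu\lambda L}\le N2^{-\nu\lambda L}\le\frac1{2\Gamma}.$$
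This contradicts the hypothesis. □

### 5.3 Consequences for Privacy and Utility

**Theorem 4.** *Fix $\delta\in(0,1)$ and let $N$ be large enough in terms of $\delta$. Let $M$ be an $(\mathcal{ASV}(\delta,n),\xi)$-differentially private mechanism for the Hamming weight $f$ of $N$-bit databases, where $\xi\le1$ and $n$ is arbitrary. Then, for some $D$ and some $R\in\mathcal{ASV}(\delta,n)$,*
$$\Pr_{\mathbf r\leftarrow R}\big[\,|M(D,f;\mathbf r)-f(D)|\ge N/2\,\big]\ge N^{-c(\delta)}.$$
*In particular, $(\mathcal{ASV}(\delta,n),\rho)$-utility requires $\rho\ge\frac12N^{1-c(\delta)}$.*

*Proof.* Let $D_i=1^i0^{N-i}$ and $T_i=\{\mathbf r:M(D_i,f;\mathbf r)>N/2\}$. If $\mu(T_N)<\frac12$, take $D=D_N$ and $R=\mu$. Otherwise apply Proposition 2 with $\Gamma=2$, and take $D=D_0$. □

So, for every $\delta>0$, each error moment of order $d>c(\delta)$ grows polynomially with $N$. For $\delta$ close to 1, this includes the expected error. By contrast, Theorem 3 bounds any prescribed moment independently of $N$.

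**Corollary 1.** *Fix $\delta,\delta'\in(0,1)$. If a function maps every distribution in $\mathcal{ASV}(\delta,n)$ to a $\delta'$-SV distribution on $k$ bits, then $k$ is bounded in terms of $\delta,\delta'$ alone.*

*Proof.* Let $T_i$ be the event that the first $k-i$ output bits are 1. If $k$ is large, Proposition 2 with $N=k$ and $\Gamma=2/(1-\delta')$ gives $(\frac{1+\delta'}2)^k\ge k^{-c(\delta)}$, which is false. □

The lower bound on the expected error cannot extend to all biases.

**Theorem 5.** *There is an absolute $\delta_1>0$ such that, for $\delta\le\delta_1$, $N\ge2$ and $0<\xi\le1$, the mechanism $M_0$ with $a=\frac14$ and $d=1$ is $(\mathcal{ASV}(\delta,n),\xi)$-differentially private with utility $O(\xi^{-3})$. Here $M_0$ reads its $n=(K+2)\ell$ coins directly.*

*Proof.* Induction on the strategy gives $q^{|P|}\le\Pr[P]\le p^{|P|}$ for every pattern. This yields (1) for $\delta\le\frac12$.

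We have $|P_j(m)|\le Cj$ for the absolute constant $C=u+2\kappa+2+K$. Choose $\delta_1\le\frac12$ so that $(p/q)^C\le4$ whenever $\delta\le\delta_1$. Since $\bar a^\kappa\le a^2$,
$$\frac{\Pr[P_j(m)\text{ and }\sigma=s]}{\Pr[P_j(m+1)]}\le\Big(\frac pq\Big)^{Cj}\frac{\bar a^{\kappa j+h}}{a^j}\le(4a)^j\bar a^h=\bar a^h.$$
This is (2). Apply Proposition 1, noting that $1/\log\frac43<3$. □

## 6 Comparisons to prior work

The mechanism of [DLMV12] handles SV sources in a known order. Yao and Li [YL] also assume a known order, and the privacy parameter stated in their Theorem 2 always exceeds 1. Theorem 3 allows an unknown order, any fixed $b$, and arbitrarily small $\xi$. Its error depends on $b$, as it must for $\delta>0$ by [DY15]. Unlike those two constructions, ours needs a bound $N$ on the range and a non-explicit table.

The lower bounds of [DY15] grow with the number of interventions or with the entropy deficiency of a block. Theorem 4 grows with $N$, although the source has no interventions and every bit has bounded bias when it is generated.

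The strong SV sources of [RVW04], studied further in [GP19], are SV in *every* order. Our unordered sources with $b=0$ need be SV only in *some* order. The condensers of [DMOZ23, GLZ24] work with a known order of blocks, and [ALM+26] studies extraction for a given causal graph.

Several ingredients have earlier origins. Our elections use the tribes of Ben-Or and Linial [BL85]. Selecting from a fixed table of committees appears in leader election [RZ01], and elections are used to process weak sources in [CGRS24]. The mechanism follows the consistent sampling principle of [DLMV12], and Step 4 is randomly shifted rounding as in [SZ99]. Lemma 2 is the minimizing counterpart of Lemma 1 of [GP19]. Withholding influential coins, and biasing coins according to their influence, appear in attacks on coin flipping [Asp98, HK20].

We have not optimized constants. The polynomial in Theorem 3 has large degree, and our bound gives $c(\delta)<1$ only for $\delta$ extremely close to 1. We leave open an explicit table for Theorem 1, and the exact bias at which adaptive order rules out bounded expected error.

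## A Proof of Theorem 2

Every output has positive probability, so $k\le n$. For a string $\alpha$, let $[\alpha]$ be the set of inputs whose output begins with $\alpha$. For $I\subseteq\{1,\ldots,n\}$, an *$I$-cube* is obtained by fixing all coordinates outside $I$. Let $P_I^j(x)$ be the density of $[F(x)_{\le j}]$ in the $I$-cube through $x$. It is nonincreasing in $j$.

Choose a constant integer $s$ with $(\frac{1+\delta'}2)^s<\frac15$. Put $\zeta=1/(10n^2)$, $Z=2^s/\zeta$ and $\varepsilon=Z^{-1/\delta}$.

*Claim 1. For $j+s\le k$, the set $E=\{x:P_I^j(x)\le\varepsilon,\ P_I^{j+s}(x)\ge\frac12P_I^j(x)\}$ has measure at most $\zeta$.*

*Proof.* Otherwise there are $\alpha\in\{0,1\}^j$ and an extension $\alpha'\in\{0,1\}^{j+s}$ with $\omega:=\mu(E\cap[\alpha'])>\mu([\alpha])/Z$. Mark the $I$-cubes that meet $E\cap[\alpha']$. In a marked cube, all of $[\alpha']$ lies in $E$. Its density there is at most $\varepsilon$, and at least half the density of $[\alpha]$.

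Generate the coordinates outside $I$ uniformly, and then generate $I$ in a fixed order. In unmarked cubes, use fair bits. In a marked cube, if the next bit would multiply the density of $[\alpha']$ by $1\pm\iota$, use probabilities $(1\pm\delta\iota)/2$. Switch to fair bits once this density vanishes, or once the likelihood ratio against $\mu$ reaches $Z$. The resulting distribution $R$ lies in $\mathcal{UBCL}(\delta,0,n)$.

The likelihood ratio never exceeds $2Z$. Since $1+\delta t\ge(1+t)^\delta$ and $\varepsilon^{-\delta}=Z$, it reaches $Z$ at every point of $[\alpha']$ in a marked cube. Hence
$$R([\alpha'])\ge Z\omega,\qquad R([\alpha])\le\mu([\alpha])+4Z\omega\le5Z\omega.$$
So $s$ output bits take prescribed values with conditional probability at least $\frac15$, a contradiction. □

*Claim 2. For disjoint $I,I'$, the set where $P_I^j>\varepsilon$, $P_{I'}^j>\varepsilon$ and $P_{I\cup I'}^j<\zeta\varepsilon^2$ has measure at most $\zeta$.*

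*Proof.* Let $G=\{x:P_I^j(x)>\varepsilon\}$. In each $I'$-cube, at most $1/\varepsilon$ sets $[\alpha]$ with $|\alpha|=j$ have density above $\varepsilon$. For each of these, discard the points of $G\cap[\alpha]$ in the cube if their density is below $\zeta\varepsilon$. The total measure discarded is at most $\zeta$.

Let $x\in[\alpha]$ satisfy the first two inequalities and not be discarded. At least a $\zeta\varepsilon$ fraction of the settings of $I'$ give a point of $G\cap[\alpha]$. In the $I$-cube through each such point, $[\alpha]$ has density above $\varepsilon$. Hence $P^j_{I\cup I'}(x)\ge\zeta\varepsilon^2$. □

Split the coordinates recursively into halves, obtaining a binary tree of depth $\lceil\log n\rceil$. Apply Claim 1 to every node and Claim 2 to every pair of siblings, for all admissible $j$. There are at most $6n^2$ exceptional sets, so some $x$ avoids all of them.

Let $J(I)$ be the largest $j$ with $P_I^j(x)>\varepsilon$. At a leaf, $P_I^j(x)\ge\frac12$, so $J(I)=k$. At the root, $P_I^j(x)\le(\frac{1+\delta'}2)^j$, so $J(I)=O(\log n)$.

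If $I$ has children $I_1,I_2$ and $j=\min\{J(I_1),J(I_2)\}$, then Claim 2 gives $P_I^j(x)\ge\zeta\varepsilon^2$. By Claim 1, from index $J(I)+1$ onwards the density halves every $s$ indices. Therefore
$$J(I)\ge\min\{J(I_1),J(I_2)\}-O(\log n).$$
Iterating over the depth of the tree gives $k=O(\log^2n)$. □

## B Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Put $C=2592$ and $c_0=1/(32C^2)$. By (4), $\iota\le\delta/(4C)$. The increment of $Y$ is $\Delta=\ln(1\pm\iota)$. Using $|\ln(1+t)-t|\le t^2$ for $|t|\le\frac12$, we get $|\Delta|\le2\iota$ and, when $Y\ne0$,
$$\operatorname{sgn}(Y)\,\mathbb E\Delta\le-\delta\iota+\iota^2\le-\delta\iota/2.$$

Let $\Psi=\sinh^4$ and $s=|\sinh Y|$. Then $\Psi'=4\sinh^3\cosh$ and $\Psi''\le16\sinh^2\cosh^2$. For $|y-Y|\le2\iota$, we have $|\sinh y|\le3(s+\iota)$ and $\cosh y\le3\cosh Y$. Since $\cosh Y\le1+s$, Taylor's theorem gives
$$\mathbb E\Psi(Y+\Delta)-\Psi(Y)\le\iota\cosh Y\,\big[-2\delta s^3+C\iota(s+\iota)^2(1+s)\big].$$

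If $s\ge4C\iota/\delta$, the positive term in the bracket is at most $4C\iota s^2+4C\iota s^3\le2\delta s^3$. So the expectation does not increase. Otherwise $s<4C\iota/\delta\le1$, and the right side is at most $O(\iota^4/\delta^2)$. By (4), this is $O(\varphi^2/\delta^2)$. □

*Proof of Lemma 4.* We show that the tilted expected increase of $\log v$ is at most $(1-\gamma)\varphi$. This suffices, because the new tightness then has tilted expectation at least
$$\frac{m\varphi-(1-\gamma)\varphi}{m-1}\ge\varphi+\frac{\gamma\varphi}m.$$
If $\iota=0$, use a fair bit. Otherwise $0<\iota\le1-\eta^2/2$ by (4).

Give the denser child probability $x$, where
$$x(1+\iota)^\theta+(1-x)(1-\iota)^\theta=1.$$
At $x=\frac12$, the left side is at most 1 by concavity. At $x=p_0$, it is concave in $\iota$ and equals 1 at $\iota=0,1$, so it is at least 1. Hence a solution $x\in[\frac12,p_0]\subseteq[q,p]$ exists.

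The tilted probability $\pi=x(1+\iota)^\theta$ satisfies
$$\pi(1+\iota)^{-\theta}+(1-\pi)(1-\iota)^{-\theta}=1.$$
Replacing $\pi$ by $\pi_0=\frac{1+\iota}2$ changes the left side to
$$\frac{(1+\iota)^{1-\theta}+(1-\iota)^{1-\theta}}2\le1-\frac{\theta(1-\theta)\iota^2}2,$$
where the inequality follows from the binomial series.

Let $g=\ln\frac{1+\iota}{1-\iota}$. We have $0<(1-\iota)^{-\theta}-(1+\iota)^{-\theta}\le\theta g/(1-\iota)$. Subtracting the last two displays therefore gives
$$(\pi_0-\pi)g\ge\frac{(1-\theta)(1-\iota)\iota^2}2\ge\gamma\iota^2\ge\gamma D(\iota).$$
Finally, the tilted expected increase of $\log v$ is
$$\pi\log(1+\iota)+(1-\pi)\log(1-\iota)=D(\iota)-\frac{(\pi_0-\pi)g}{\ln2}\le(1-\gamma)D(\iota)\le(1-\gamma)\varphi.\qquad\square$$
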